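# Accidental Independence and the Largest Usable Order of Conditional Independence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-order conditional independence graphs delete the edge between two variables as soon as one of their partial correlations of order at most $q$ is small. Their consistency is usually proved under assumptions which prevent this from happening to a true edge. With $p$ variables, however, every edge is exposed to about $p^q$ chances of an accidental cancellation.

We determine the worst-case probability of such an accident. Suppose that the spectrum of the concentration matrix is bounded away from zero and infinity, and that the weight of an edge has a bounded density. Then some partial correlation of order at most $q$ falls below $\lambda$ with probability at most $C\lambda^{2^{-q}}$. The constant depends on neither $p$ nor $q$, no sparsity is needed, and the bound is attained up to a constant factor for every $q$ and $\lambda$.

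Two consequences follow for networks with generic weights. First, we obtain a necessary and sufficient condition on the network under which a graph of fixed order, with a vanishing threshold, makes $o(p)$ errors from $n\gg\log p$ observations. Second, the largest order that is safe for all such networks is $(1+o(1))\log_2\log n$, when $n$ lies between $\log^2p$ and a small power of $p$. Beyond this order a positive fraction of the edges can be lost, even though every partial correlation involved is accurately estimated.

## Introduction

A graphical Gaussian model joins two variables when their partial correlation given all other variables is non-zero (Lauritzen, 1996). In gene expression studies there are far more variables than observations, and the sample versions of these coefficients do not exist. A common substitute conditions on a few variables at a time and keeps only the edges that survive every test (de la Fuente *et al.*, 2004; Magwene & Kim, 2004). Wille & Bühlmann (2006) analyzed the case of at most one conditioning variable, the 0-1 graph. Castelo & Roverato (2006) treated higher orders, and the same deletion rule drives the PC algorithm (Spirtes *et al.*, 2000).

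Wille & Bühlmann showed that the 0-1 graph of a faithful distribution contains the full conditional independence graph, and that the two agree for forests. They also proved consistency without sparsity, provided that all non-zero coefficients stay away from zero. Their simulations suggest that the method works much more widely. It remained open for which networks this is so, and what happens without the lower bound on the coefficients.

Such a lower bound is known as strong faithfulness (Zhang & Spirtes, 2003; Kalisch & Bühlmann, 2007), and it has been studied mostly for directed graphs. Uhler *et al.* (2013) showed that random weights violate it with probability tending to one, even on trees. Their general upper bound on this probability is a sum over all conditioning sets. Lin *et al.* (2014) studied the volume of nearly unfaithful parameters for a fixed graph as the threshold tends to zero. These results do not say whether the violations in a large network affect a few edges or most of them.

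For undirected graphs, Anandkumar *et al.* (2012) proved exact recovery by low-order tests when the graph has small local separators. They assume walk-summability, a minimal edge strength, and a condition on the weights which excludes cancellation. Wu *et al.* (2013) pointed out the difficulty caused by near-cancellation and changed the test to avoid it.

We keep the original deletion rule and compute its cost. Theorem 1 gives the sharp rate $\lambda^{2^{-q}}$ for the loss of an edge, uniformly in the dimension and the order. Theorem 2 characterizes the networks that a graph of fixed order recovers. Theorem 3 locates the order at which the method breaks down. The usual argument for low orders is that high-order coefficients are hard to estimate, but this obstacle appears only at orders near $n/\log p$. Accidental independence can appear already at order $\log_2\log n$.

## Graphical Gaussian models with generic weights

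Let $\mathbf X\sim\mathcal N(\mu,\Sigma)$ be indexed by $V=\{1,\dots,p\}$, with concentration matrix $\Theta=\Sigma^{-1}$. The full conditional independence graph $G=(V,E)$ has an edge $ij$ when $\Theta_{ij}\ne0$. We write $\omega_{ij|S}$ for the partial correlation of $X_i$ and $X_j$ given $X_S$, $\rho_{ij}$ for their correlation, and $\omega_{ij}$ for their partial correlation given all other variables.

To describe typical rather than specially tuned parameters, we let $\Theta$ be random, as in Uhler *et al.* (2013) and in smoothed analysis (Spielman & Teng, 2004). We use two assumptions, with constants $M,K\ge1$.

**(B1)** Almost surely, all eigenvalues of $\Theta$ lie in $[1/M,M]$.

**(B2)** The graph $G$ is fixed, and each of its edges is $K$-generic in the following sense.

**Definition 1 (Generic edge).** *The edge $ij$ is $K$-generic if the conditional distribution of $\Theta_{ij}=\Theta_{ji}$, given all other entries of $\Theta$, has a density bounded by $K$.*

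For example, (B2) holds if each edge weight of an arbitrary matrix is perturbed independently by a uniform variable on an interval of length $1/K$. The bounds in (B1) pass to inverses, principal submatrices and Schur complements. In particular, the conditional variance of a variable given any set of other variables lies in $[1/M,M]$.

For disjoint sets $A,S\subset V$, put $R=V\setminus(A\cup S)$. The concentration matrix of $X_A$ given $X_S$ is

$$P_S=\Theta_{AA}-J_S,\qquad J_S=\Theta_{AR}(\Theta_{RR})^{-1}\Theta_{RA}, \tag{1}$$

with $J_S=0$ if $R$ is empty. The matrix $J_S$ does not involve the block $\Theta_{AA}$. For $A=\{i,j\}$ this gives

$$\omega_{ij|S}=-\frac{\Theta_{ij}-(J_S)_{ij}}{\sqrt{(P_S)_{ii}(P_S)_{jj}}}, \tag{2}$$

and under (B1) the denominator lies in $[1/M,M]$.

## Conditional independence graphs of order $q$

**Definition 2 (Order-$q$ graph).** *Let*

$$\phi^{(q)}_{ij}=\min\big\{|\omega_{ij|S}|:\ S\subset V\setminus\{i,j\},\ |S|\le q\big\}.$$

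*The order-$q$ graph with threshold $\lambda$ joins $i$ and $j$ when $\phi^{(q)}_{ij}>\lambda$.*

The 0-1 graph is the case $q=1$, $\lambda=0$. By (2), each conditioning set rules out an interval of weights $\Theta_{ij}$ whose length is of order $\lambda$. A union bound therefore gives a probability of order $p^q\lambda$ for losing a generic edge. For $q\ge1$, $\lambda\ge n^{-1/2}$ and $p\ge n$, this bound is trivial. We need to know how much the intervals overlap.

## Examples and the probability of losing an edge

**Example 1:** Let $(X_1,X_2)$ have a concentration matrix with unit diagonal and off-diagonal entry $t$. Give these variables common targets

$$X_k=-\sqrt{w_k}\,(X_1+X_2)+\varepsilon_k,\qquad k\ge3,$$

where the $\varepsilon_k$ are independent standard normal errors. With $w(S)=\sum_{k\in S}w_k$, equation (2) becomes

$$\omega_{12|S}=-\frac{t+w(S)}{1+w(S)}. \tag{3}$$

If the $w_k$ run through the multiples of $\lambda$ up to $1/2$, then $\phi^{(1)}_{12}\le\lambda$ for every $t\in[-1/2,0]$. Genericity alone thus gives no protection. Here $\Theta_{11}=1+\sum_kw_k$ is of order $1/\lambda$, so (B1) does not hold uniformly.

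**Example 2:** In the same model, (B1) requires $\sum_kw_k$ to be bounded. This leaves room for about $\lambda^{-1/2}$ of the values $\lambda,2\lambda,\dots$. They cover an interval of weights $t$ whose length is of order $\sqrt\lambda$.

The main result shows that Example 2 is the worst case for $q=1$, and that each further conditioning variable costs one more square root. The proofs are collected in the Appendix.

**Theorem 1.**

*(a) Assume (B1), and let the edge $ij$ be $K$-generic. There is a constant $C_M$, depending only on $M$, such that for all $p$, all $q\ge0$ and all $\lambda>0$,*

$$\mathbb P\big[\phi^{(q)}_{ij}\le\lambda\big]\le C_MK\,\lambda^{2^{-q}}.$$

*(b) For every $q\ge1$ and $\lambda\in(0,1)$, there is a model satisfying (B1) with $M=2$ in which the edge $12$ is $128$-generic, $|\omega_{12}|\ge2^{-8}$, and*

$$\mathbb P\big[\phi^{(q)}_{12}\le\lambda\big]\ge\tfrac12\,\lambda^{2^{-q}}.$$

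In part (a), the other entries of $\Theta$ may be deterministic and the graph may be complete. In part (b), the lost edge has a strength bounded away from zero. For fixed $q$, the construction uses only $O(\lambda^{-1/2})$ variables.

The exponent is familiar from the greedy algorithm for Egyptian fractions (Sylvester, 1880). There each new term roughly squares the remainder, and the sums of $q$ unit fractions are known to form a set of box dimension $1-2^{-q}$. Part (b) is modelled on this fact. The work in part (a) lies in showing that conditioning cannot do worse, although the effects of different variables are not additive. We order each conditioning set greedily, as in analyses of forward regression (Das & Kempe, 2011), and run a recursion over scales.

The same argument applies to non-adjacent vertices. The next definition is a variant of the local separation of Anandkumar *et al.* (2012).

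**Definition 3 (Linked pair).** *Two non-adjacent vertices $i,j$ are $(q,L)$-linked if, for every $S\subset V\setminus\{i,j\}$ with $|S|\le q$, some path of length at most $L$ from $i$ to $j$ avoids $S$. We denote by $b_q(L)$ the number of vertices that belong to a $(q,L)$-linked pair.*

**Proposition 1.** *Assume (B1) and (B2). If $i,j$ are $(q,L)$-linked, then for all $\lambda>0$,*

$$\mathbb P\big[\phi^{(q)}_{ij}\le\lambda\big]\le C\lambda^{3^{-q}/2},$$

*where $C$ depends only on $q,L,M$ and $K$.*

The rate in Theorem 1 comes from accepting a single small coefficient as evidence of separation. To see this, consider the partial correlation version of the statistic of Wu *et al.* (2013),

$$\psi^{(q)}_{ij}=\min_{|S|\le q}\ \max_{|U|\le q}|\omega_{ij|S\cup U}|,\qquad S,U\subset V\setminus\{i,j\}.$$

It still vanishes when at most $q$ vertices separate $i$ and $j$, but it requires coefficients of order up to $2q$.

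**Proposition 2.** *If the edge $ij$ is $K$-generic and $\Theta_{ii},\Theta_{jj}\le M$, then $\mathbb P[\psi^{(q)}_{ij}\le\lambda]\le2KM\lambda$ for all $p$, $q$ and $\lambda>0$.*

## Estimation from data

Given $\Theta$, we observe $n$ independent copies of $\mathbf X$. We study the thresholding estimator which, for $q=1$, underlies Proposition 6 of Wille & Bühlmann (2006).

**Estimation algorithm**

1. Compute the sample partial correlations $\hat\omega_{ij|S}$ for all pairs $i,j$ and all $|S|\le q$.
2. Join $i$ and $j$ in $\hat G_q(\tau)$ if all these coefficients exceed $\tau$ in absolute value.

We call the threshold admissible if

$$C_0\sqrt{(q+2)\log(p)/n}\le\tau<1, \tag{4}$$

where $C_0$ is the absolute constant of Lemma 3 in the Appendix. A *lost edge* belongs to $G$ but not to $\hat G_q(\tau)$, and a *false edge* belongs to $\hat G_q(\tau)$ but not to $G$. Expectations are taken over both the weights and the data.

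**Proposition 3.** *Assume (B1) and (4). Let $G$ be fixed, and let each edge $ij$ be $K_{ij}$-generic, where $K_{ij}\ge1$ and $K_{ij}=\infty$ imposes no condition. With $L=\lceil M^2\log(2M^2/\tau)\rceil$,*

$$\mathbb E[\text{number of lost edges}]\le1+\sum_{ij\in E}\min\big\{1,\ 2C_MK_{ij}\,\tau^{2^{-q}}\big\},$$

$$\mathbb E[\text{number of false edges}]\le1+4M^4\tau^{-2}\,b_q(L).$$

At the smallest admissible threshold, the 0-1 graph thus loses generic edges at a rate of order at most $(\log(p)/n)^{1/4}$. The exponents for orders two and three are $1/8$ and $1/16$. By Theorem 1(b) and Lemma 3, these exponents cannot be improved for an individual generic edge.

## Consistency for a large number of variables

We now let $p\to\infty$. An estimator is called *consistent* if its expected number of lost and false edges together is $o(p)$. Exact recovery is too much to ask under (B2), since a proportion of order $\lambda$ of the weights may itself be smaller than $\lambda$.

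**Theorem 2.** *Fix $q$, $M$ and $K$. Consider a sequence of models satisfying (B1) and (B2), with $p\to\infty$ and $\log(p)/n\to0$. The following are equivalent:*

*(i) $\hat G_q(\tau)$ is consistent for some sequence of thresholds $\tau\to0$;*

*(ii) $b_q(L)=o(p)$ for every fixed $L$.*

Condition (ii) involves only the graph. The theorem assumes no strong faithfulness, walk-summability or minimal edge strength. For the 0-1 graph, it says that short cycles matter precisely when no single vertex blocks all short paths between two non-adjacent vertices.

Together, (B1) and (B2) force bounded degrees. The sufficiency part extends to networks with hubs.

**Corollary 1.** *Fix $q$ and $M$. Assume (B1), $|E|=O(p)$, $\log(p)/n\to0$ and condition (ii). Suppose that for each $\varepsilon>0$ there is a $K$ such that, for large $p$, all but $\varepsilon p$ edges are $K$-generic. Then (i) holds.*

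For $q=1$, condition (ii) holds whenever the ball of any fixed radius is a tree around all but $o(p)$ vertices. The configuration model with a power-law degree exponent $\gamma>2$ has this property in probability (van der Hofstad, 2024). This range includes the exponents which Wille & Bühlmann (2006) regard as typical of biological networks.

Finally, we allow the order to grow.

**Theorem 3.** *Let $p\to\infty$ and $\tau\to0$, and let $q\ge1$ and $n$ vary subject to (4).*

*(a) If $\log_2\log(1/\tau)-q\to\infty$, then the expected number of lost edges is $o(p)$ for every sequence of models satisfying (B1) and (B2) with fixed $M$ and $K$.*

*(b) For every $\varepsilon>0$, there are constants $K$ and $c>0$ and a sequence of models, satisfying (B1) with $M=2$ and (B2), for which the following holds when $\tau\ge p^{-c}$ and $p$ is large. The expected number of false edges is at most one. If*

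$$q\ge(1+\varepsilon)\log_2\log(1/\tau),$$

*then the expected number of lost edges with $|\omega_{ij}|\ge c$ is at least $cp$.*

On the networks of part (b), the 0-1 graph is consistent, and so is every order covered by part (a). Take the smallest admissible threshold and $\log^2p\le n\le p^{c}$. For $q=O(\log\log n)$ we then have $\log_2\log(1/\tau)=\log_2\log n+O(1)$. Hence orders with $\log_2\log n-q\to\infty$ are always safe, whereas order $(1+\varepsilon)\log_2\log n$ is not.

## Conclusions

For a well-conditioned Gaussian model, the risk of deleting a generic edge does not grow with the number of conditioning sets that are tested. Its worst case is governed by the order alone, through the exponent $2^{-q}$. A graph of fixed order can therefore recover almost all of a large network even when strong faithfulness fails, and Theorem 2 identifies the networks for which it does.

The same exponent gives a reason to keep the order low. To hold the worst-case risk for an edge at a small fixed level, the sample size must grow doubly exponentially in $q$. When larger separators are needed, Proposition 2 shows that this cost can be avoided by checking each proposed separator against further variables.

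The lower bounds concern the worst networks in the classes considered, and particular networks may tolerate much higher orders. The constants have not been optimized and should not be used to select an order for a given data set.

## Appendix

The first lemma shows that only a few variables can have a large effect on the conditional distribution of $X_A$. Fix $A$ and put $W=V\setminus A$. For $T\subset W$ and $k\in W\setminus T$, define $r_T(k)=\operatorname{tr}(J_T-J_{T\cup\{k\}})$.

**Lemma 1.** *Under (B1), the matrix $J_T-J_{T\cup\{k\}}$ is positive semidefinite. Moreover,*

$$\sum_{k\in W\setminus T}r_T(k)\le|A|M^3, \tag{5}$$

*and for distinct $k,l\in W\setminus T$,*

$$r_{T\cup\{k\}}(l)\le4M^2\max\{r_T(k),r_T(l)\}. \tag{6}$$

**Proof:** Let $Y\sim\mathcal N(0,(\Theta_{WW})^{-1})$ and $Z=\Theta_{AW}Y$. Put $R=W\setminus T$ and $\Gamma=(\Theta_{RR})^{-1}=\operatorname{Cov}(Y_R\mid Y_T)$. Then $J_T=\operatorname{Cov}(Z\mid Y_T)$, so that

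$$J_T-J_{T\cup\{k\}}=v_kv_k^{\top},\qquad v_k=\Theta_{AR}\Gamma e_k/\sqrt{\Gamma_{kk}}.$$

We have $\Gamma_{kk}\ge1/M$, $\Gamma^2\preceq M\Gamma$ and $J_T\preceq\Theta_{AA}$. Therefore

$$\sum_k\|v_k\|^2\le M\operatorname{tr}(\Theta_{AR}\Gamma^2\Theta_{RA})\le M^2\operatorname{tr}J_T\le|A|M^3.$$

Let $\varrho$ be the correlation of $Y_k$ and $Y_l$ given $Y_T$. Conditioning also on $Y_k$ replaces $v_l$ by $(v_l-\varrho v_k)/\sqrt{1-\varrho^2}$. Since

$$1-\varrho^2=\frac{\operatorname{Var}(Y_l\mid Y_T,Y_k)}{\operatorname{Var}(Y_l\mid Y_T)}\ge M^{-2},$$

inequality (6) follows. □

The second lemma passes from a single conditioning set to all sets of size at most $q$.

**Lemma 2.** *Assume (B1). Let $i,j\in A$, and let $\mathcal F$ be generated by the entries of $\Theta$ outside the block $\Theta_{AA}$. Suppose that, for some $\alpha\in(0,1]$ and $K_0\ge1$,*

$$\mathbb P\big[|\omega_{ij|S}|\le\lambda\ \big|\ \mathcal F\big]\le K_0\lambda^\alpha\quad\text{for all }S\subset W\text{ and }\lambda>0.$$

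*Put $\theta=\alpha/(1+\alpha)$. Then, for all $q\ge0$ and $\lambda>0$,*

$$\mathbb P\Big[\min_{S\subset W,\,|S|\le q}|\omega_{ij|S}|\le\lambda\Big]\le CK_0\,\lambda^{\alpha\theta^q},$$

*where $C$ depends only on $|A|$ and $M$.*

**Proof:** We work conditionally on $\mathcal F$, so that all numbers $r_T(k)$ are fixed.

The coefficient $\omega_{ij|S}$ is the value at $P_S$ of the function

$$P\mapsto(P^{-1})_{ij}\big/\sqrt{(P^{-1})_{ii}(P^{-1})_{jj}}.$$

This function is smooth on the compact convex set of symmetric matrices with spectrum in $[1/M,M]$. It therefore has a Lipschitz constant $\Lambda=\Lambda(|A|,M)$ in the spectral norm. By (1) and Lemma 1,

$$|\omega_{ij|S}-\omega_{ij|T}|\le\Lambda\operatorname{tr}(J_T-J_S)\qquad\text{for }T\subset S\subset W. \tag{7}$$

Fix $\lambda$. Let $\mathcal E_q(T)$ be the event that $|\omega_{ij|S}|\le\lambda$ for some $S$ with $T\subset S\subset W$ and $|S\setminus T|\le q$. Put $m_q=\max_{T\subset W}\mathbb P[\mathcal E_q(T)\mid\mathcal F]$. By hypothesis, $m_0\le K_0\lambda^\alpha$.

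*A recursion.* Let $\delta>0$, and let $S$ witness $\mathcal E_q(T)$. Order $S\setminus T$ as follows. Starting from $T_0=T$, choose $k_s$ to maximize $r_{T_{s-1}}(k)$ over $k\in S\setminus T_{s-1}$, and set

$$g_s=r_{T_{s-1}}(k_s),\qquad T_s=T_{s-1}\cup\{k_s\}.$$

Then $\sum_sg_s=\operatorname{tr}(J_T-J_S)$. By (6) and the choice of $k_s$, we also have $g_{s+1}\le4M^2g_s$. There are two cases.

1) If $g_s\le2^{-s}\delta$ for every $s$, then (7) gives $|\omega_{ij|T}|\le\lambda+\Lambda\delta$.

2) Otherwise $g_s>2^{-s}\delta$ for some $s\le q$. Then $g_l>(8M^2)^{-s}\delta$ for all $l\le s$. By (5), given $T_{l-1}$, at most $|A|M^3(8M^2)^s/\delta$ vertices $k_l$ satisfy this inequality. Hence $T_s$ belongs to an $\mathcal F$-measurable family of at most $B^{s^2}\delta^{-s}$ sets, where $B=8|A|M^5$. Moreover, $\mathcal E_{q-s}(T_s)$ occurs.

A union bound over these cases yields

$$m_q\le K_0(\lambda+\Lambda\delta)^\alpha+\sum_{s=1}^qB^{s^2}\delta^{-s}m_{q-s}. \tag{8}$$

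*Solving the recursion.* Define

$$\kappa=\sum_{s\ge1}B^{s^2}2^{-(2^s-s-1)}\in[1,\infty),\qquad C=2(1+2\kappa\Lambda).$$

We prove $m_q\le CK_0\lambda^{\alpha\theta^q}$ by induction on $q$. The case $q=0$ is known. Put $x=\lambda^{\theta^q}$. If $x\ge1/2$, the claimed bound is at least one. Otherwise $\lambda\le x<1/2$, and we take $\delta=2\kappa x$. The first term in (8) is then at most $\frac12CK_0x^\alpha$.

By induction, $m_{q-s}\le CK_0x^{\alpha\theta^{-s}}$. Since $\alpha\le1$, the binomial theorem gives

$$\alpha\theta^{-s}=\alpha(1+1/\alpha)^s\ge\alpha+s+(2^s-s-1).$$

The sum in (8) is therefore at most

$$CK_0x^\alpha\sum_{s\ge1}B^{s^2}(2\kappa)^{-s}x^{2^s-s-1}\le\tfrac12CK_0x^\alpha.$$

This completes the induction. Taking $T=\emptyset$ and averaging over $\mathcal F$ proves the lemma. □

**Proof of Theorem 1:** (a) Take $A=\{i,j\}$. By (2), the inequality $|\omega_{ij|S}|\le\lambda$ confines $\Theta_{ij}$ to an $\mathcal F$-measurable interval of length $2M\lambda$. Lemma 2 applies with $K_0=2KM$, $\alpha=1$ and $\theta=1/2$.

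(b) Put $m=\lceil2^{-q}\log_2(1/\lambda)\rceil$ and

$$h_r=2^{-(m2^r+r+7)}\quad(0\le r\le q),\qquad N_r=h_{r-1}/h_r=2^{m2^{r-1}+1}\quad(1\le r\le q).$$

In Example 1, use one target for each value $w_k=uh_r$ with integers $1\le r\le q$ and $1\le u<N_r$. These values sum to at most

$$\sum_{r=1}^q\frac{h_{r-1}^2}{2h_r}=\sum_{r=1}^q2^{-r-6}\le2^{-6}.$$

Add one more target with $w_k=2^{-6}$, so that the total $w_*=\sum_kw_k$ lies in $[2^{-6},2^{-5}]$.

Let $t$ be uniform on $[-2^{-7},0]$. Only the entry $\Theta_{12}=t+w_*$ depends on $t$, so the edge $12$ is $128$-generic. By (3), $|\omega_{12}|\ge2^{-8}$. Furthermore,

$$\|\Theta-I\|\le|t|+2w_*+\sqrt{2w_*}<1/2,$$

which gives (B1) with $M=2$.

Suppose that $0\le-t<h_0$. Successive division by $h_1,\dots,h_q$ gives

$$-t=\sum_{r=1}^qu_rh_r+z,\qquad u_r\in\{0,\dots,N_r-1\},\quad0\le z<h_q\le\lambda.$$

The non-zero digits $u_r$ specify a set $S$ of at most $q$ targets, and (3) gives $|\omega_{12|S}|\le\lambda$. The event $-t<h_0$ has probability $2^{-m}\ge\frac12\lambda^{2^{-q}}$. □

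**Proof of Proposition 1:** We first reduce to a bounded number of paths. For each $T\subset V\setminus\{i,j\}$ with $|T|\le q$, fix a path $\pi(T)$ of length at most $L$ from $i$ to $j$ that avoids $T$. Starting from $T=\emptyset$, generate sets by adding an inner vertex of $\pi(T)$ to $T$, as long as $|T|<q$. This produces at most $\sum_{r\le q}L^r$ sets and associated paths.

Every $S$ with $|S|\le q$ avoids one of these paths. Indeed, if a generated set $T\subset S$ has a path $\pi(T)$ that meets $S$, we can enlarge $T$ within $S$. This process stops at the latest when $T=S$.

Now fix one of the paths, $i=v_0,\dots,v_\ell=j$. Let $A$ be its vertex set, let $S\subset V\setminus A$, and index $P_S$ by $0,\dots,\ell$. Let $D_r$ be the minor of $P_S$ with rows $r,\dots,\ell-1$ and columns $r+1,\dots,\ell$, and put $D_\ell=1$. Cramer's rule and (B1) give

$$|\omega_{ij|S}|\ge M^{-\ell-2}|D_0|.$$

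The weight $t_r=\Theta_{v_rv_{r+1}}$ enters $D_r$ only through its upper left entry. Hence $D_r$ is affine in $t_r$ with slope $D_{r+1}$, and $D_{r+1}$ does not involve $t_r$.

A variable $t$ with density at most $K$ satisfies $\mathbb E|t-z|^{-1/2}\le\sqrt{8K}$ for every real $z$. Conditioning on all entries other than $t_r$, for $r=\ell-1,\dots,0$ in turn, we obtain

$$\mathbb E\big[|D_r|^{-1/2}\mid\mathcal F\big]\le\sqrt{8K}\ \mathbb E\big[|D_{r+1}|^{-1/2}\mid\mathcal F\big]\le(8K)^{(\ell-r)/2}.$$

By Markov's inequality, Lemma 2 applies with $K_0=(8K)^{\ell/2}M^{(\ell+2)/2}$, $\alpha=1/2$ and $\theta=1/3$. Summing over the paths proves the claim. □

**Proof of Proposition 2:** Fix all entries other than $\Theta_{ij}$. Suppose that two values $t,t'$ of this entry both give a positive definite matrix with $\psi^{(q)}_{ij}\le\lambda$, and let $S,S'$ be the minimizing sets. Take $U=S'$ in the first case and $U=S$ in the second. The denominator in (2) is at most $M$, so both $t$ and $t'$ are within $M\lambda$ of $(J_{S\cup S'})_{ij}$. The set of such values therefore has diameter at most $2M\lambda$. □

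The following sampling bound is standard; compare Kalisch & Bühlmann (2007).

**Lemma 3.** *There is an absolute constant $C_0$ such that (4) implies the following for every positive definite $\Sigma$. With probability at least $1-p^{-2}$,*

$$|\hat\omega_{ij|S}-\omega_{ij|S}|\le\tau/2\quad\text{for all }i,j\text{ and all }|S|\le q.$$

**Proof:** For $\nu\ge m$, the singular values of a $\nu\times m$ matrix of independent standard normal variables all lie within $\sqrt m+u$ of $\sqrt\nu$, with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $\nu=n-1$, $m=\min(q+2,p)$ and $u^2=2(m+3)\log p$. Apply this bound to the whitened data on each $m$-subset $U$ of $V$. If $C_0$ is large enough, then with probability at least $1-2p^{-3}\ge1-p^{-2}$,

$$(1-\eta)\Sigma_{UU}\preceq\hat\Sigma_{UU}\preceq(1+\eta)\Sigma_{UU}\quad\text{for all such }U,\qquad\eta=\tau/8.$$

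Schur complements preserve these inequalities. They thus hold for the $2\times2$ conditional covariance matrix of $X_i,X_j$ given $X_S$. Scale the population version of this matrix to have unit diagonal. Testing on $(1,0)$, $(0,1)$ and $(1,\pm1)$ shows that each entry is estimated within $\eta$. The error in the correlation is at most $2\eta/(1-\eta)\le\tau/2$. □

**Proof of Proposition 3:** The exceptional event in Lemma 3 contributes at most one to each expectation. Outside this event, a lost edge has $\phi^{(q)}_{ij}\le3\tau/2$, and Theorem 1(a) gives the first bound.

Similarly, a false edge has $\phi^{(q)}_{ij}>\tau/2$. Suppose that $i,j$ are non-adjacent and not $(q,L)$-linked. Choose $S$ with $|S|\le q$ that meets all paths of length at most $L$ between them, and put $U=V\setminus S$. We use the usual polynomial argument for the decay of an inverse (Demko *et al.*, 1984). In the expansion

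$$(\Theta_{UU})^{-1}=M^{-1}\sum_{k\ge0}(I-\Theta_{UU}/M)^k,$$

the terms with $k\le L$ have zero $(i,j)$ entry, and $\|I-\Theta_{UU}/M\|\le1-M^{-2}$. It follows that $|\omega_{ij|S}|\le M^2e^{-L/M^2}\le\tau/2$.

Every false edge is therefore a $(q,L)$-linked pair, and it also satisfies $|\rho_{ij}|>\tau/2$. Since $\sum_j\rho_{ij}^2\le M^2(\Sigma^2)_{ii}\le M^4$, each of the $b_q(L)$ possible endpoints has at most $4M^4/\tau^2$ such partners. □

**Proof of Theorem 2 and Corollary 1:** A $K$-generic edge has $\mathbb E\Theta_{ij}^2\ge1/(12K^2)$, whereas $\sum_j\Theta_{ij}^2\le M^2$. Under (B1) and (B2), all degrees are thus at most $12K^2M^2$, and $|E|=O(p)$. The implication from (ii) to (i) is therefore a special case of Corollary 1.

To prove the corollary, fix $\varepsilon>0$ and a corresponding $K$. Any fixed $\tau\in(0,1)$ is eventually admissible, and its value of $L$ is fixed. By Proposition 3, the expected number of errors is at most

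$$\varepsilon p+2C_MK|E|\,\tau^{2^{-q}}+o(p).$$

For a sufficiently small fixed $\tau<\varepsilon$, this is eventually below $3\varepsilon p$. A diagonal choice as $\varepsilon\to0$ gives (i).

Conversely, assume (i) in Theorem 2 and fix $L$. By Proposition 1, there is a fixed $\lambda\in(0,1)$ such that every $(q,L)$-linked pair has $\phi^{(q)}_{ij}>\lambda$ with probability at least $1/2$. Eventually $\tau<\lambda/2$, and Lemma 3 applies with $\lambda$ in place of $\tau$. Each linked pair is then a false edge with probability at least $1/4$. There are at least $b_q(L)/2$ linked pairs, so consistency forces $b_q(L)=o(p)$. □

**Proof of Theorem 3:** Part (a) follows from Proposition 3, because $|E|=O(p)$ and

$$\tau^{2^{-q}}=\exp\big(-2^{\log_2\log(1/\tau)-q}\big)\to0.$$

For part (b), choose $s\in(0,1)$ with $(1+\varepsilon)\log_2(1+s)>1$. Then choose an integer $d\ge4$ and a number $s'$ such that

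$$s<s'<\sigma:=\frac{\log(d-1)}{\log(2^{14}d)}.$$

Put $\beta=1/(32\sqrt d)$ and $\eta=10^{-4}\beta^2$. The positive constants $c_1,c_2,c_3$ below depend only on $\varepsilon$.

*Step 1: The network.* For every $k\ge3$, there is a $d$-regular graph with girth at least $k$ and at most $4d^k$ vertices (Erdős & Sachs, 1963). Let $H$ be its bipartite double cover, which has the same degree and no smaller girth. Every $d$-regular bipartite graph has edge signs $\chi_{uw}=\pm1$ whose signed adjacency matrix has norm at most $2\sqrt{d-1}$ (Marcus *et al.*, 2015). Fix such signs for $H$.

To each vertex $u$ of $H$, attach a pendant vertex $u'$, and two vertices $u_1,u_2$ that form a triangle with $u$. This defines $G$, with $p=4|V(H)|$. As $k\to\infty$ we have $p\to\infty$, and the girth of $H$ exceeds $2R+1$ for an integer $R\ge c_1\log p$.

Draw the following variables independently and uniformly:

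$$\xi_{uw}\in\Big[-\frac1{32d},\frac1{32d}\Big],\quad x_u\in\Big[0,\frac1{64}\Big],\quad y_u\in[0,\eta],\quad a_{u,1},a_{u,2}\in\Big[\frac1{32},\frac1{16}\Big],\quad t_u\in\Big[0,\frac1{16}\Big].$$

For vertices $u$ and edges $uw$ of $H$, set

$$\Theta_{uw}=\beta\chi_{uw}+\xi_{uw},\quad\Theta_{uu}=1+x_u,\quad\Theta_{uu'}=\sqrt{x_u+y_u},\quad\Theta_{uu_l}=a_{u,l},\quad\Theta_{u_1u_2}=t_u.$$

All other diagonal entries equal one. Adding the norms of the five parts (signs, perturbations, diagonal, pendant edges and triangles) gives

$$\|\Theta-I\|\le\tfrac1{16}+\tfrac1{32}+\tfrac1{64}+\tfrac17+\tfrac18<\tfrac12.$$

Thus (B1) holds with $M=2$. Assumption (B2) holds with $K=1/\eta$. For the edge $uu'$, the required conditional density is provided by $y_u$.

Two vertices of $H$ are joined by at most one path of length at most $R$, and each $u$ is a cut vertex for its attachments. Hence $b_q(L)=0$ for $q\ge1$ and $L\le R$. If $c$ is small, $\tau\ge p^{-c}$ and $p$ is large, the number $L$ in Proposition 3 is at most $R$. This proves the assertion about false edges. We may also assume that $\lambda:=\tau/2$ satisfies $2^{1-R}\le\sqrt\lambda$.

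*Step 2: Reduction to a conditional variance.* Fix $u\in V(H)$. Take $A=\{u_1,u_2\}$, and let $Y$ be as in the proof of Lemma 1. For $S\subset V(H)$, write $S'=\{w':w\in S\}$.

Integrating out a pendant vertex $w'$ subtracts $x_w+y_w$ from the diagonal entry $1+x_w$. Integrating out $w_1,w_2$ also changes only this diagonal entry. The concentration matrix of $Y_{V(H)}$ given $Y_{S'}$ is therefore

$$Q_S=Q_\emptyset+\sum_{w\in S}(x_w+y_w)e_we_w^\top.$$

Here $Q_\emptyset$ depends neither on the variables $x_w$ nor on $a_{u,1},a_{u,2},t_u$. The off-diagonal entries of $Q_S$ are those of $\Theta$ on $H$, and its spectrum lies in $[1/2,3/2]$.

Define the gap

$$\gamma(S)=(Q_S^{-1})_{uu}-\frac{t_u}{a_{u,1}a_{u,2}}.$$

Since $(J_{S'})_{u_1u_2}=a_{u,1}a_{u,2}(Q_S^{-1})_{uu}$, equation (2) gives

$$|\omega_{u_1u_2|S'}|\le|\gamma(S)|. \tag{9}$$

Let $g_0\le34^{-2}$ be a small constant, chosen below. Using only the randomness of $t_u$, we see that the event

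$$0\le\gamma(\emptyset)\le g_0 \tag{10}$$

has probability at least $g_0/64$. On this event, $|\omega_{u_1u_2}|=t_u\ge2^{-11}$. From now on, we condition on all variables except the $x_w$ and assume (10).

*Step 3: Many vertices act at each scale.* Let $S\subset V(H)$, $\Gamma=Q_S^{-1}$ and $g\in[\lambda,g_0]$. We claim that at least $c_2g^{-\sigma}$ vertices $w$ satisfy

$$16\sqrt g\le|\Gamma_{uw}|\le69\sqrt g/\beta. \tag{11}$$

The ball of radius $R$ around $u$ in $H$ is a tree. Let $\Gamma'$ be the inverse of the principal submatrix of $Q_S$ on this ball. The Neumann series for $\Gamma_{uw}$ and $\Gamma'_{uw}$ agree up to order $R$, and $\|I-Q_S\|\le1/2$. Hence

$$|\Gamma_{uw}-\Gamma'_{uw}|\le2^{1-R}\le\sqrt g. \tag{12}$$

Root the tree at $u$. Let $z$ be a child of $w$, and let $T$ be the subtree rooted at $z$. The linear equations for the column $\Gamma'e_u$, restricted to $T$, give

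$$\Gamma'_{uz}=-\Theta_{wz}\,\big[((Q_S)_{TT})^{-1}\big]_{zz}\,\Gamma'_{uw}.$$

Since $|\Theta_{wz}|\in[\beta/2,3\beta/2]$, each step away from $u$ multiplies $|\Gamma'_{uw}|$ by a factor in $[\beta/4,3\beta]$. Along any path from $u$ to depth $R$, this quantity starts at or above $1/2\ge17\sqrt g$ and ends at or below $2(3\beta)^R\le\sqrt g$.

On each such path, select the last vertex $w$ with $|\Gamma'_{uw}|\ge17\sqrt g$. It has $|\Gamma'_{uw}|\le68\sqrt g/\beta$, so (12) gives (11). Its depth $\ell$ satisfies $\frac12(\beta/4)^{\ell+1}\le17\sqrt g$, that is,

$$\ell+1\ge\frac{\log\big(1/(34^2g)\big)}{\log(2^{14}d)}.$$

Let $\ell_0$ be the smallest depth of a selected vertex. Paths through different vertices of depth $\ell_0$ select different vertices. There are thus at least $(d-1)^{\ell_0}\ge c_2g^{-\sigma}$ selected vertices, as claimed.

*Step 4: The effect of one new vertex.* Suppose that $\gamma(S)=g\in[\lambda,g_0]$ and that $w\notin S$ satisfies (11). By the Sherman–Morrison formula, adding $w$ to $S$ lowers the gap by

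$$f(x_w)=\frac{\Gamma_{uw}^2\,(x_w+y_w)}{1+(x_w+y_w)\Gamma_{ww}}.$$

The matrix $\Gamma$ does not depend on $x_w$. By (11) and the choice of $\eta$,

$$f(0)\le g/2,\qquad f(1/64)\ge g,\qquad0<f'\le(69/\beta)^2g.$$

For any $g'\in(0,g)$, the range of $f$ thus contains $[g-g'/2,g]$. A uniform $x_w$ consequently gives

$$\mathbb P\big[0\le\gamma(S\cup\{w\})\le g'\big]\ge c_3\,g'/g. \tag{13}$$

*Step 5: Iteration.* Put $g_r=g_0^{(1+s)^r}$ and $n_r=\lceil g_r^{-s'}\rceil$. Since $s<s'<\sigma$, we can fix $g_0$, depending only on $\varepsilon$, so small that

$$n_0+\dots+n_r\le c_2g_r^{-\sigma}\ \text{ for all }r,\qquad\sum_{r\ge0}\exp\big(-c_3g_r^{s-s'}\big)\le\tfrac12.$$

Start with $S=\emptyset$. At the beginning of stage $r=0,1,\dots,q-1$, we will have $0\le\gamma(S)\le\max(g_r,\lambda)$. If the gap is already at most $\max(g_{r+1},\lambda)$, do nothing.

Otherwise $g=\gamma(S)$ lies in $(\max(g_{r+1},\lambda),g_r]$. By Step 3, there are $n_r$ vertices that satisfy (11) and whose variables $x_w$ have not yet been revealed. Choose the first $n_r$ of them in a fixed ordering and reveal these variables. If one of the vertices brings the gap into $[0,g_{r+1}]$, add the first such vertex to $S$. If none does, declare failure.

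The matrix $Q_S$, and hence the choice of vertices, depends only on variables already revealed or conditioned on. The newly revealed variables are therefore independent and uniform. By (13), stage $r$ fails with conditional probability at most

$$(1-c_3g_r^s)^{n_r}\le\exp\big(-c_3g_r^{s-s'}\big).$$

With probability at least $1/2$, no stage fails. We then have $|S|\le q$ and $0\le\gamma(S)\le\max(g_q,\lambda)$.

If $q\ge(1+\varepsilon)\log_2\log(1/\tau)$ and $\tau$ is small, the choice of $s$ gives $(1+s)^q\ge\log(1/\lambda)$. Thus $g_q\le\lambda$. Combining this with (9) and (10), we obtain

$$\mathbb P\big[\phi^{(q)}_{u_1u_2}\le\tau/2\ \text{ and }\ |\omega_{u_1u_2}|\ge2^{-11}\big]\ge g_0/128.$$

By Lemma 3, such an edge is lost with conditional probability at least $1-p^{-2}$. Summing over the $p/4$ vertices $u$, and decreasing $c$ if necessary, completes the proof. □
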